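# Characterization of the Optimal Value as a Function of the Time Horizon in Fully Convex Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider autonomous, fully convex problems of Bolza in finite dimensions. The growth conditions of convex Hamilton–Jacobi theory are assumed, the initial cost is coercive, and the terminal cost is finite and independent of the horizon. The optimal value is then known to be locally Lipschitz and semidifferentiable in the horizon. We determine exactly which functions occur. On a compact interval of positive horizons, a function is the optimal value of such a problem, in some dimension, if and only if it is a primitive of a function of finite $q$-variation for some $q<\infty$. For a given $q$, all these functions are produced by one linear system with $O(q^3\log 2q)$ states and one terminal cost, by varying only the initial cost. We also bound the number of oscillations of the difference quotients in terms of the optimal velocities, costates and running costs, independently of the dimension.

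**Key words:** Bolza problems, Convex analysis, Hamilton–Jacobi theory, Parametric optimization, $q$-variation, Value functions

## 1. Introduction

Sensitivity analysis asks what properties an optimal value inherits from the structure of a problem. The question is settled only when every function with the properties found is shown to be an optimal value. We settle it here for the horizon $\tau$ in the problem

$$\mathcal P(\tau)\qquad \text{minimize }\ g(x(0))+\int_0^\tau L(x(r),\dot x(r))\,dr+h(x(\tau))$$

over absolutely continuous arcs $x:[0,\tau]\to\mathbb R^n$. The object of study is

$$p(\tau):=\inf\mathcal P(\tau)\quad\text{for }\tau\in I=[\tau_0,\tau_1],\qquad 0<\tau_0<\tau_1<\infty .$$

The hypotheses are those of Rockafellar [12], with $h$ independent of $\tau$. Smooth dependence of $h$ on $\tau$ is allowed in [12]. We exclude it because it would let any $\mathcal C^1$ function be added to $p$ without involving the dynamics.

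**Basic Assumptions (A).**

(A0) *The initial cost $g$ is proper, lsc, convex and coercive, the last meaning that $g(\xi)/|\xi|\to\infty$ as $|\xi|\to\infty$.*

(A1) *The Lagrangian $L$ is proper, lsc and jointly convex.*

(A2) *For some constant $\rho$, every $x$ admits a $v$ with $L(x,v)<\infty$ and $|v|\le\rho(1+|x|)$.*

(A3) *One has $L(x,v)\ge\theta(\max\{0,|v|-\alpha|x|\})-\beta|x|$ for some constants $\alpha,\beta$ and some proper, nondecreasing, coercive $\theta$ on $[0,\infty)$.*

(A4) *The terminal cost $h$ is finite and convex on $\mathbb R^n$.*

The Hamiltonian $H(x,y)=\sup_v\{v\cdot y-L(x,v)\}$ is then finite, concave in $x$ and convex in $y$ [13, Theorem 2.3]. It is therefore locally Lipschitz [11, Theorem 35.1]. By an *optimal pair* for the horizon $\tau$ we mean arcs $(x_\tau,y_\tau)$ on $[0,\tau]$ satisfying

$$\dot x\in\partial_yH(x,y),\quad \dot y\in\partial_x[-H](x,y)\ \text{ a.e.},\qquad y(0)\in\partial g(x(0)),\quad -y(\tau)\in\partial h(x(\tau)).\tag{1}$$

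The two differential inclusions are together equivalent to $(\dot y,y)\in\partial L(x,\dot x)$ [11, Theorem 37.5]. We write $(\xi_\tau,\eta_\tau)=(x_\tau(\tau),y_\tau(\tau))$ for the terminal point.

**Proposition 1** (optimal pairs, from [12]). *Under* (A), *$p$ is finite and continuous. Each $\tau\in I$ has an optimal pair, and its arc $x_\tau$ solves $\mathcal P(\tau)$. The terminal points of all optimal pairs with $\tau\in I$ form a bounded set.*

*Proof.* Existence and optimality follow from Theorem 1 and formula (11) of [12], and continuity from Theorem 2 there. Proposition 3 of [12] bounds $\xi_\tau$. The local boundedness of $\partial h$ then bounds $\eta_\tau$. □

Building on the Hamilton–Jacobi theory of Rockafellar and Wolenski [13, 14], the paper [12] proves that $p$ is locally Lipschitz and has one-sided derivatives everywhere, given by a minimax of $-H$ over terminal points. The theory has since been developed for smooth Hamiltonians [6], arcs of bounded variation [8] and discrete time [5]. For a class of continuous linear programs, the dependence on the horizon has a finite piecewise structure [16]. We know of no converse to the results of [12]. One might expect convexity to force second-order regularity, for instance that $p$ is a difference of convex functions, as would be useful in optimizing globally over $\tau$. This turns out to be false already for $n=2$.

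The property that does describe $p$ is the following. For $q\ge1$, a function $f:I\to\mathbb R$ has *finite $q$-variation* if

$$\sup\sum_i|f(t_{i+1})-f(t_i)|^q<\infty,$$

the supremum being over finite increasing sequences in $I$. Such functions may jump, and they include all functions that are Hölder continuous with exponent $1/q$. The primitives obtained for $q=1$ are the differences of Lipschitz convex functions.

Our main result, Theorem 2, says that the value functions arising under (A), as $n$ ranges over all dimensions, are exactly the primitives of functions having finite $q$-variation for some $q$. Necessity is the easier half. For sufficiency we use only *free-motion problems*. In these the state is a position and a velocity $(w,v)\in\mathbb R^m\times\mathbb R^m$, the Lagrangian is the indicator of the equations $\dot w=v$, $\dot v=0$, the terminal cost is $|w|$, and $g$ is finite, convex and coercive. Such problems satisfy (A) with $n=2m$, and

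$$p(\tau)=\min_{w,v}\ \{g(w,v)+|w+\tau v|\}.\tag{2}$$

The central step, Proposition 4, constructs a bounded kernel of finite rank that detects the order of two numbers with a margin equal to a prescribed power of their distance. Several earlier ideas enter it. Reusing coordinates at widely separated scales comes from Assouad [4]. The term that cancels the common initial digits of two numbers is a discrete signed area, as in the lifting of paths to the Heisenberg group [10]. Curves ordered by such an area are related to the vertical curves of Antonelli and Young [3]. The use of random vectors, and the resulting cubic exponent, parallel the $O(\log^3N)$ bound on the approximate rank of the $N\times N$ triangular matrix of ones [2].

Theorem 3, a dimension-free form of semidifferentiability, uses the classical Hilbert-matrix test for triangular truncation [9]. It is analogous to the differentiability of operator Lipschitz functions, for which see [1].

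## 2. Main Developments

Throughout, $\Delta(s,t)=[p(t)-p(s)]/(t-s)$ for $s\ne t$. Both halves of the characterization pass through inequalities of the form

$$p(t)-p(s)\ge(t-s)M(s,t)\quad\text{for all }s,t\in I,\tag{3}$$

or equivalently

$$M(s,t)\le\Delta(s,t)\le M(t,s)\quad\text{when }s<t.\tag{4}$$

**Proposition 2** (comparison of two horizons). *Assume* (A), *and select an optimal pair for each horizon in $I$. For some $\gamma\ge0$, inequality* (3) *holds with*

$$M(s,t)=-H(\xi_t,\eta_s)-\gamma(t-s).$$

*Proof.* Put $J_t(r)=g(x_t(0))+\int_0^rL(x_t,\dot x_t)$. Integrate the subgradient inequality for $(\dot y_s,y_s)\in\partial L(x_s,\dot x_s)$ and use the endpoint conditions in (1). For $r\le\min\{s,t\}$ this gives

$$J_t(r)-J_s(r)\ge y_s(r)\cdot(x_t(r)-x_s(r)),\qquad h(\xi_t)-h(\xi_s)\ge-\eta_s\cdot(\xi_t-\xi_s).\tag{5}$$

Suppose $t>s$. Take $r=s$ in (5), and add the integral over $[s,t]$ of $L(x_t,\dot x_t)\ge\eta_s\cdot\dot x_t-H(x_t,\eta_s)$. The linear terms cancel, leaving

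$$p(t)-p(s)\ge-\int_s^tH(x_t(r),\eta_s)\,dr.\tag{6}$$

Suppose $t<s$. Take $r=t$ in (5) and use $L(x_s,\dot x_s)=y_s\cdot\dot x_s-H(x_s,y_s)$. Then

$$\begin{aligned}p(t)-p(s)&\ge-\int_t^s\Big\{\frac{d}{dr}\big[y_s\cdot(\xi_t-x_s)\big]+L(x_s,\dot x_s)\Big\}dr\\&=\int_t^s\big\{H(x_s,y_s)-\dot y_s\cdot(\xi_t-x_s)\big\}dr\ \ge\ \int_t^sH(\xi_t,y_s(r))\,dr,\end{aligned}\tag{7}$$

because $-\dot y_s$ is a supergradient of $H(\cdot,y_s)$ at $x_s$.

Let the terminal points lie in the ball of radius $R$, and let $\kappa_0>0$ be a Lipschitz constant for $H$ on the ball of radius $R+2$. Within the ball of radius $R+1$, optimal pairs move with speed at most $2\kappa_0$. They therefore stay in that ball at times within $\delta=1/(2\kappa_0)$ of their horizon.

For $|t-s|\le\delta$, the final integrands in (6) and (7) thus differ from $H(\xi_t,\eta_s)$ by at most $2\kappa_0^2|t-s|$. This proves (3) for such $s,t$ when $\gamma\ge2\kappa_0^2$. Since $p$ and $H(\xi_t,\eta_s)$ are bounded, a further increase of $\gamma$ covers $|t-s|>\delta$. □

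The terminal point may move very irregularly with the horizon. The next proof uses only that it must often return close to its earlier positions.

**Theorem 1** (variation of the horizon derivative). *Assume* (A). *For any selection of optimal pairs, the function $f(t)=-H(\xi_t,\eta_t)$ has finite $q$-variation on $I$ for every $q>n+1$, and $p$ is a primitive of $f$.*

*Proof.* Take $M$ from Proposition 2, so that $f(t)=M(t,t)$. Let $\zeta_t=(t,\xi_t-\eta_t)\in\mathbb R^{n+1}$. Monotonicity of $\partial h$ gives

$$|t-s|^2+|\xi_t-\xi_s|^2+|\eta_t-\eta_s|^2\le|\zeta_t-\zeta_s|^2.$$

Hence there is $\kappa>0$ with

$$|M(s,t)-M(s',t')|\le\kappa\big(|\zeta_s-\zeta_{s'}|+|\zeta_t-\zeta_{t'}|\big).$$

Fix $\varepsilon\in(0,1]$. Suppose that $r_1<r_2<r_3$ and $|\zeta_{r_1}-\zeta_{r_3}|\le\varepsilon$. By (4),

$$\Delta(r_1,r_2)\ge M(r_1,r_2)\ge M(r_3,r_2)-\kappa\varepsilon\ge\Delta(r_2,r_3)-\kappa\varepsilon,$$

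$$\Delta(r_1,r_2)\le M(r_2,r_1)\le M(r_2,r_3)+\kappa\varepsilon\le\Delta(r_2,r_3)+\kappa\varepsilon.$$

The slope $\Delta(r_1,r_3)$ is a convex combination of $\Delta(r_1,r_2)$ and $\Delta(r_2,r_3)$. By (4), it also lies within $\kappa\varepsilon$ of each of $f(r_1)$ and $f(r_3)$. Therefore

$$|\Delta(r_1,r_2)-f(r_1)|\le2\kappa\varepsilon,\qquad|\Delta(r_2,r_3)-f(r_3)|\le2\kappa\varepsilon.\tag{8}$$

Partition $I$ into at most $C\varepsilon^{-n-1}$ nonempty classes, on each of which $\zeta$ has diameter at most $\varepsilon$. Here $C$ does not depend on $\varepsilon$. Call the infimum and supremum of each class *cut points*.

Let $s<t$, and suppose $[s,t]$ contains no cut point. Then the class of $s$ has an element $s'>t$, and the class of $t$ has an element $t'<s$. Applying (8) to $(s,t,s')$ and to $(t',s,t)$, we find

$$|\Delta(s,t)-f(s)|\le2\kappa\varepsilon,\qquad|f(t)-f(s)|\le4\kappa\varepsilon.\tag{9}$$

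Along any increasing sequence, a cut point belongs to at most two of the intervals $[t_i,t_{i+1}]$. So at most $4C\varepsilon^{-n-1}$ increments of $f$ exceed $4\kappa\varepsilon$ in absolute value. Since $f$ is bounded, summing over $\varepsilon=2^{-k}$ gives finite $q$-variation for $q>n+1$.

Finally, $p$ is Lipschitz by (4). By (9), its right derivative equals $f$ outside the countable set of cut points associated with $\varepsilon=2^{-k}$, $k\ge0$. □

For the converse, it is enough to satisfy (3) with a bounded kernel of finite rank.

**Proposition 3** (realization by free motion). *Let $p$ be a bounded function on $I$. Suppose there are bounded families $a_s,b_t\in\mathbb R^m$ such that*

$$p(t)-p(s)\ge(t-s)\,a_s\cdot b_t\quad\text{for all }s,t\in I.\tag{10}$$

*Then $p$ is the value function on $I$ of a free-motion problem with $2m$ states.*

*Proof.* Multiplying the two families by reciprocal constants, we may suppose $|a_s|\le1$. Let $D$ be a closed ball containing all the points $(-tb_t,b_t)$, and set

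$$g(w,v)=\sup_{s\in I}\{p(s)-a_s\cdot(w+sv)\}+\operatorname{dist}((w,v),D)^2.\tag{11}$$

This function is finite, convex and coercive. For $\tau\in I$, the choice $s=\tau$ shows that

$$g(w,v)+|w+\tau v|\ge p(\tau)-a_\tau\cdot(w+\tau v)+|w+\tau v|\ge p(\tau).$$

On the other hand, (10) gives

$$g(-\tau b_\tau,b_\tau)=\sup_s\{p(s)+(\tau-s)a_s\cdot b_\tau\}=p(\tau).$$

Thus (2) holds. □

The Hamiltonian of a free-motion problem is $H((w,v),(y_1,y_2))=y_1\cdot v$. The affine function indexed by $s=\tau$ in (11) supports $g$ at $(-\tau b_\tau,b_\tau)$. It follows that

$$x_\tau(r)=((r-\tau)b_\tau,\,b_\tau),\qquad y_\tau(r)=(-a_\tau,\,(r-\tau)a_\tau)\tag{12}$$

is an optimal pair.

**Proposition 4** (order kernels of finite rank). *There is an absolute constant $C$ with the following property. For every $q\ge1$ there are an integer $k\le Cq^3\log2q$ and bounded functions $z^0,z^1:[0,1)\to\mathbb R^k$ and $c:[0,1)\to\mathbb R$ such that the antisymmetric kernel*

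$$A(u,u')=z^0(u)\cdot z^1(u')-z^1(u)\cdot z^0(u')+c(u)-c(u')\tag{13}$$

*satisfies*

$$A(u,u')\ge\tfrac12(u'-u)^{1/q}\quad\text{whenever }u<u'.\tag{14}$$

*Proof.* *Construction.* Put $\lambda=2^{-1/(2q)}$ and $K=\lceil4q\log_2(16q)\rceil$. Since $1-2^{-r}\ge r/2$ for $r\in[0,1]$, we have

$$1-\lambda^2\ge\frac1{2q},\qquad\lambda^K\le\frac1{256q^2}\le\frac{(1-\lambda)^2}{16}.\tag{15}$$

Write $u=\sum_{l\ge0}u_l2^{-l-1}$ in binary, without a tail of ones, and let $u_l=0$ for $l<0$. Define the *label* of $u$ at level $l\ge0$ to be

$$(l\bmod K;\ u_{l-K},\dots,u_{l-1}).$$

To each of the $K2^K$ possible labels we will assign a unit vector in $\mathbb R^k$. Let $e_l(u)$ denote the vector assigned to the label of $u$ at level $l$. Set

$$z^0(u)=\sum_{l\ge0}\lambda^l(1-u_l)e_l(u),\qquad z^1(u)=\sum_{l\ge0}\lambda^lu_le_l(u),$$

$$c(u)=\sum_{0\le l<i}\lambda^{l+i}(u_i-u_l)\,e_l(u)\cdot e_i(u).$$

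The series converge absolutely and are bounded in $u$. Substitution in (13) yields

$$A(u,u')=\sum_{l,i\ge0}\lambda^{l+i}(u'_i-u_l)\,e_l(u)\cdot e_i(u')+c(u)-c(u').\tag{16}$$

Let $u<u'$, and let $j$ be the first index at which their digits differ. Then $u_j=0$ and $u'_j=1$. Moreover $e_l(u)=e_l(u')$ for $l\le j$, and $(u'-u)^{1/q}\le\lambda^{2j}$. We sort the terms of the three double sums in (16) into four groups.

*Terms with an index below $j$.* These cancel exactly. If $l<j$ and $l<i$, the $(l,i)$ term of the first sum equals the $(l,i)$ term of $c(u')$. If $i<j$ and $i<l$, it is the negative of the $(i,l)$ term of $c(u)$. If $l=i<j$, it vanishes.

*The leading term.* The $(j,j)$ term of the first sum is $\lambda^{2j}$.

*Distant terms.* Consider the terms with both indices at least $j$ and some index at least $j+K$. By (15), their absolute values add up to at most

$$\frac{4\lambda^{2j+K}}{(1-\lambda)^2}\le\frac{\lambda^{2j}}4.$$

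*The remaining terms.* These have both indices in $\{j,\dots,j+K-1\}$. Denote their sum by $\lambda^{2j}S$. It suffices to choose the unit vectors so that $|S|\le1/4$ for every $u<u'$.

Each term of $S$ involves two *different* labels. If $l\ne i$, the residues modulo $K$ differ. If $l=i>j$, the labels of $u$ and $u'$ both record digit $j$, where they disagree. Thus $S$ is a linear combination of inner products of the assigned vectors, with a coefficient matrix $\Gamma$ having zero diagonal.

The $K$ labels of one number at the levels under consideration are distinct. Each of the three sums therefore contributes to $\Gamma$ a matrix of Frobenius norm at most $(1-\lambda^2)^{-1}$. Hence $\|\Gamma\|_F\le6q$.

Furthermore, $\Gamma$ is determined by $j\bmod K$, the $K$ common digits preceding $j$, and the digits of $u$ and $u'$ in places $j,\dots,j+K-1$. Only $K8^K$ matrices $\Gamma$ can occur.

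Choose all coordinates of all the assigned vectors independently and uniformly from $\{\pm k^{-1/2}\}$. Then $S$ is a mean-zero quadratic form in independent signs. Its matrix $B=k^{-1}\Gamma\otimes I_k$ satisfies $\|B\|_F\le6q/\sqrt k$ and $\|B\|\le6q/k$. For such forms, the Hanson–Wright inequality [15, Theorem 1.1] states that

$$\operatorname{Prob}\{|S|>\sigma\}\le2\exp\big(-c_0\min\{\sigma^2/\|B\|_F^2,\ \sigma/\|B\|\}\big)$$

with an absolute constant $c_0>0$.

The probability that $|S|>1/4$ for some $\Gamma$ is consequently at most $2K8^K\exp(-c_1k/q^2)$, with $c_1>0$ absolute. This is less than one when $k$ is a sufficiently large absolute multiple of $q^2K$. An assignment with the required property therefore exists, with $k\le Cq^3\log2q$. □

**Theorem 2** (characterization of the value function). *For a function $p:I\to\mathbb R$, the following are equivalent.*

(a) *For some $n$, $p$ is the value function on $I$ of a problem satisfying* (A).

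(b) *For some $m$, $p$ is the value function on $I$ of a free-motion problem with $2m$ states.*

(c) *One has $p(\tau)=p(\tau_0)+\int_{\tau_0}^\tau f(t)\,dt$, where $f$ has finite $q$-variation for some $q\in[1,\infty)$.*

*In passing from* (a) *to* (c), *any $q>n+1$ may be taken. In passing from* (c) *to* (b), *one may take $m$ depending only on $q$, with $m\le Cq^3\log2q$ for an absolute constant $C$.*

*Proof.* Clearly (b) implies (a), and (a) implies (c) by Theorem 1. Assume (c).

Let $\psi(t)$ be the supremum of $\sum|f(t_{i+1})-f(t_i)|^q$ over increasing sequences in $[\tau_0,t]$. Then $\psi$ is nondecreasing, and $|f(t)-f(s)|^q\le\psi(t)-\psi(s)$ for $s<t$. Put $G=(1+\psi(\tau_1))^{1/q}$ and $\varphi=\psi/G^q$, so that $\varphi$ takes values in $[0,1)$.

Since $\Delta(s,t)$ is the average of $f$ between $s$ and $t$,

$$|\Delta(s,t)-f(s)|\le G|\varphi(t)-\varphi(s)|^{1/q}.$$

Take $A$ from Proposition 4. By (14) and antisymmetry,

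$$(t-s)A(\varphi(s),\varphi(t))\ge\tfrac12|t-s|\,|\varphi(t)-\varphi(s)|^{1/q}$$

for either order of $s$ and $t$. It follows that

$$p(t)-p(s)\ge(t-s)\big[f(s)-2GA(\varphi(s),\varphi(t))\big].$$

This is (10) with $m=2k+2$ and the bounded families

$$\begin{aligned}a_s&=\big(f(s)-2Gc(\varphi(s)),\ \ 2G,\ \ -2Gz^0(\varphi(s)),\ \ 2Gz^1(\varphi(s))\big),\\ b_t&=\big(1,\ \ c(\varphi(t)),\ \ z^1(\varphi(t)),\ \ z^0(\varphi(t))\big).\end{aligned}\tag{17}$$

Proposition 3 now gives (b). □

**Corollary 1** (Hölder derivatives and the number of states). *For $0<\nu<1$, let $n(\nu)$ be the least dimension in which every function in $\mathcal C^{1,\nu}(I)$ is the value function of a problem satisfying* (A). *Then*

$$\nu^{-1}-1\le n(\nu)\le C\nu^{-3}\log(2/\nu).$$

*Proof.* The upper bound is Theorem 2 with $q=1/\nu$.

For the lower bound, choose disjoint subintervals of $I$ with lengths $\delta_i$ proportional to $1/(i\log^2i)$, $i\ge2$. Let $f$ be a symmetric tent of height $\delta_i^\nu$ on the $i$th interval, and zero elsewhere. Then $f$ is Hölder continuous with exponent $\nu$. For $q<1/\nu$, every function agreeing with $f$ almost everywhere has infinite $q$-variation. Theorem 1 therefore forces $n+1\ge1/\nu$. □

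**Corollary 2** (no second derivatives with two states). *There is a free-motion problem with $n=2$ whose value function is $\mathcal C^1$ on $I$ and has a nowhere differentiable derivative there. This value function is not a difference of convex functions on any subinterval of $I$.*

*Proof.* Let $p$ be a primitive of $f(t)=2+\sum_{i\ge1}2^{-i}\cos(2^it)$. The function $f$ takes values in $[1,3]$, is Hölder continuous with exponent $1/2$, and is nowhere differentiable [7].

Put $\delta=|t-s|$. The error bound for the trapezoidal rule gives

$$\big|\Delta(s,t)-\tfrac12(f(s)+f(t))\big|\le\sum_i2^{-i}\min\{2,4^i\delta^2\}=O(\delta).$$

The arithmetic and geometric means of $f(s)$ and $f(t)$ differ by $O(|f(t)-f(s)|^2)=O(\delta)$. Thus, for some constant $\mu$,

$$\big|\log\Delta(s,t)-\log\sqrt{f(s)f(t)}\,\big|\le\mu|t-s|.$$

This implies (10) with the scalars $a_s=\sqrt{f(s)}\,e^{\mu s}$ and $b_t=\sqrt{f(t)}\,e^{-\mu t}$, so Proposition 3 applies. The last assertion holds because functions of bounded variation are differentiable almost everywhere. □

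A parameter $\pi$ entering the terminal cost linearly makes the optimal value concave in $\pi$. The construction can accommodate this dependence as well.

**Corollary 3** (realization with parameters). *Let $O\subset\mathbb R^d$ be bounded, open and convex. Let $P$ be Lipschitz on $O\times I$, concave in $\pi$ and differentiable in $\tau$. Suppose $\partial P/\partial\tau$ is Hölder continuous in $\tau$ with exponent $\nu\in(0,1]$, uniformly in $\pi$. Then $P$ is the value function on $O\times I$ of a problem with at most $d+C\nu^{-3}\log(2/\nu)$ states, satisfying* (A) *for each $\pi$, in which $\pi$ appears only through a linear term in the terminal cost.*

*Proof.* In the proof of Theorem 2, take $q=1/\nu$, an increasing affine $\varphi:I\to[0,1)$, and a constant $G$ large enough for all $\pi$. Formula (17) gives bounded families with

$$P(\pi,t)-P(\pi,s)\ge(t-s)\,a_{\pi,s}\cdot b_t,$$

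where $b_t$ is independent of $\pi$. Normalize so that $|a_{\pi,s}|\le1$.

Adjoin a constant state $\omega\in\mathbb R^d$ to the free motion. Take the terminal cost $|w|+\pi\cdot\omega$ and the initial cost

$$g(w,v,\omega)=\sup_{\pi',s}\{P(\pi',s)-\pi'\cdot\omega-a_{\pi',s}\cdot(w+sv)\}+\operatorname{dist}((w,v,\omega),D)^2,$$

with $D$ a sufficiently large ball. The choice $(\pi',s)=(\pi,\tau)$ shows that the optimal value is at least $P(\pi,\tau)$.

For the reverse inequality, start at $(-\tau b_\tau,b_\tau,\omega)$, where $\omega$ is a supergradient of $P(\cdot,\tau)$ at $\pi$. These starting points form a bounded set, which we take to lie in $D$. Every term in the supremum is then at most

$$P(\pi',\tau)-\pi'\cdot\omega\le P(\pi,\tau)-\pi\cdot\omega,$$

and the terminal cost is $\pi\cdot\omega$. □

By Corollary 1, no exponent $q$ works in every dimension. The existence of one-sided derivatives nevertheless has a quantitative form in which the dimension plays no part.

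**Theorem 3** (dimension-free semidifferentiability).

(a) *Assume* (A), *select an optimal pair for each horizon in $I$, and suppose that*

$$\sup_{t\in I}\Big|\frac1t\int_0^tL(x_t,\dot x_t)\Big|+\sup_{s\in I}\|y_s\|_\infty\ \sup_{t\in I}\|\dot x_t\|_\infty\le\Lambda.\tag{18}$$

*Let $\tau<t_1<s_1<\dots<t_N<s_N$ be points of $I$ such that, for some $\sigma\in\mathbb R$ and $\varepsilon>0$,*

$$\Delta(\tau,t_i)\le\sigma-\varepsilon,\qquad\Delta(\tau,s_i)\ge\sigma+\varepsilon\qquad(i=1,\dots,N).\tag{19}$$

*Then $N\le\exp(7\Lambda/\varepsilon)$.*

(b) *Exponential growth occurs. For every integer $d\ge1$, some free-motion problem has optimal pairs satisfying* (18) *with $\Lambda=4d\sqrt{1+\tau_1^2}$, while* (19) *holds with $\varepsilon=1/2$ and $N=2^{d-1}$.*

*Proof.* *Argument for* (a). Rescale all arcs to $[0,1]$ by setting

$$X_t(r)=x_t(tr),\qquad U_t(r)=\dot x_t(tr),\qquad Y_s(r)=y_s(sr).$$

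Multiplied by $s$, the subgradient inequality for $L$ along the pair with horizon $s$ becomes

$$sL(X_t,U_t)\ge sL(X_s,U_s)+\frac d{dr}\big[Y_s\cdot(X_t-X_s)\big]-(t-s)Y_s\cdot U_t.$$

Integrate, and add the subgradient inequalities for $g$ and $h$. The result is (3) with the kernel

$$M(s,t)=\int_0^1L(X_t,U_t)\,dr-\langle Y_s,U_t\rangle_{L^2}.$$

In particular $|\Delta|\le\Lambda$, and so $|\sigma|\le\Lambda$.

Subtracting the inequalities for $p(s_i)-p(\tau)$ and $p(t_j)-p(\tau)$ in (19) gives $\Delta(s_i,t_j)\ge\sigma+\varepsilon$ for $j\le i$, and $\Delta(s_i,t_j)\le\sigma-\varepsilon$ for $j>i$. By (4), the same inequalities hold for $M(s_i,t_j)$. Consequently

$$\sum_{i,j=1}^N\frac{M(s_i,t_j)-\sigma}{i-j+\frac12}\ \ge\ \varepsilon\sum_{i,j=1}^N\frac1{|i-j+\frac12|}\ \ge\ \varepsilon N\log N.$$

The Toeplitz matrix with entries $1/(i-j+\frac12)$ has norm less than $7/2$, since its Fourier symbol has constant modulus $3.14\ldots$. The same bound holds for its action on Hilbert-space-valued sequences. The left side is therefore at most $\frac72N(\Lambda+|\sigma|)\le7N\Lambda$.

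*Argument for* (b). Put $r_0=\tau_0$ and $r_i=\tau_0+4^{\,i-2^d}(\tau_1-\tau_0)$ for $1\le i\le2^d$. Let $f=(-1)^i$ on $(r_{i-1},r_i]$, with $\tau_0$ included in the first piece, and let $p$ be a primitive of $f$. Then $(-1)^i\Delta(\tau_0,r_i)\ge1/2$, which gives (19) with $\sigma=0$.

Number the pieces in order by the binary words $u=u_0\dots u_{d-1}$. Take orthonormal vectors indexed by the words of length less than $d$, and let $e_l(u)$ be the one indexed by $u_0\dots u_{l-1}$. For $t$ in piece $u$, set

$$z_t^0=\sum_{l<d}(1-u_l)e_l(u),\qquad z_t^1=\sum_{l<d}u_le_l(u).$$

Then $z_s^0\cdot z_t^1-z_s^1\cdot z_t^0$ is zero when $s,t$ lie in the same piece, and is the sign of $t-s$ otherwise. In these two cases $|\Delta(s,t)-f(s)|$ is zero and at most $2$, respectively. Hence (10) holds with

$$a_s=(f(s),-2z_s^0,2z_s^1),\qquad b_t=(1,z_t^1,z_t^0).$$

Here $|a_s||b_t|=\sqrt{(1+4d)(1+d)}\le4d$. Proposition 3 and the optimal pairs (12) give (18) with the stated $\Lambda$. □

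Theorem 2 describes the union of the classes of value functions over all dimensions. It does not determine the class in any one dimension, and we have not closed the gap between the two bounds in Corollary 1.
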